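# Sufficient Families of Itemsets for Decomposable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The frequencies of a family of itemsets confine the frequency of every other itemset to an interval. For a decomposable family this interval can be computed, but it may be wide even when the data follow the corresponding junction tree model exactly. We determine how much more must be known to make all the intervals short. Given a junction tree with $K$ items and cliques of size at most $w$, and given $\varepsilon\le 1/\log K$, we construct a downward closed family that determines every itemset frequency to within $\varepsilon$, for every model on the tree. Its itemsets have length $O(w\log(1/\varepsilon)\log K/\log\log K)$, and their number is $K^{O((1+w/\log\log K)\log(1/\varepsilon))}$. We prove matching lower bounds for both quantities. No mixing or positivity condition is assumed. For arbitrary data, itemsets of length of order $\sqrt K$ are known to be necessary. We also give quasi-polynomial bounds for models with hidden items and for constant-depth Boolean queries.

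## 1 Introduction

A basic aim of pattern mining is to describe a dataset by a small family of itemsets. One test of such a description is what it implies about the itemsets left out. The stored frequencies confine the frequency of any other itemset to an interval [7], and the description is informative if these intervals are short.

Computing the intervals is NP-hard in general [20]. Tatti and Heikinheimo [21] therefore proposed decomposable families, whose itemsets form a junction tree and whose intervals are given by small linear programs for short queries. Accuracy remained a problem. In their experiments one family improved on the single items for about a tenth of the queries, and they added further families to do better.

The problem persists when the model is exactly right. As an example, let the first of five items be a fair coin, and obtain each later item by flipping its predecessor with probability $0.3$. The first and last items occur together with frequency $0.2564$. The cliques of the model, that is, the consecutive pairs, give only the trivial interval $[0,1/2]$: the four flips can be coupled so that their number is always even, or so that it is always odd.

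This raises the question of which itemsets must be checked before the answers of a decomposable model are forced by the data. Two extreme cases are classical. For independent items, itemsets of length $O(\log(1/\varepsilon))$ determine all frequencies to within $\varepsilon$ [11]. For arbitrary data on $K$ items, length of order $\sqrt K$ is needed even for constant accuracy [15].

In this paper we answer the question for decomposable models. For cliques of size $w$ and a wide range of $\varepsilon\le1/\log K$, the required length in the worst case is
$$\Theta\Big(w\,\log\frac1\varepsilon\cdot\frac{\log K}{\log\log K}\Big).$$
We also determine the required number of itemsets, up to a constant in the exponent. For fixed $w$ it is $K^{\Theta(\log(1/\varepsilon))}$, as for independent items, although the itemsets have to be longer.

Section 2 fixes the notation, and Section 3 states the main theorems and defines the family. Sections 4 and 5 develop the upper bound and Section 6 the lower bound. Section 7 gives two extensions. Sections 8 and 9 discuss related work and open questions. All proofs are in the Appendix.

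## 2 Preliminaries and Notations

Let $A$ be a set of $K\ge16$ items. A transaction is a vector $x\in\{0,1\}^A$. For an itemset $X\subseteq A$, put $\chi_X(x)=\prod_{a\in X}x_a$. Its *length* is $|X|$, and its *frequency* under a distribution $p$ is $fr_p(X)=\mathbb E_p\chi_X$. The logarithm $\log$ has base 2.

Given $p$ and a family $\mathcal G$, the interval of a query $Q\subseteq A$ is
$$fr(Q;\mathcal G)=\{fr_q(Q): q\text{ is a distribution with }fr_q(X)=fr_p(X)\text{ for all }X\in\mathcal G\}.$$
We call $\mathcal G$ *$\varepsilon$-sufficient* for $p$ if all $2^K$ intervals have length at most $\varepsilon$. The competing distributions $q$ are arbitrary and need not be decomposable. A family is *downward closed* if it contains all subsets of its members.

A *junction tree* $\mathcal T$ is a tree of itemsets, called cliques, in which the cliques containing any given item form a nonempty subtree. Its *width* is the size of its largest clique. A *model on $\mathcal T$* is a distribution that is a product of nonnegative functions of the cliques. This includes the models of [21]. Conditioning on the values of some items gives another model on $\mathcal T$.

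All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3 Sufficient Families of Itemsets

Our main results are the following two theorems.

**Theorem 1.** *Let $\mathcal T$ be a junction tree of width $w$, and let $0<\varepsilon\le1/\log K$. There is a downward closed family $\mathcal G$, depending only on $\mathcal T$ and $\varepsilon$, that is $\varepsilon$-sufficient for every model $p$ on $\mathcal T$ and satisfies*
$$\max_{X\in\mathcal G}|X|=O\Big(w\log\frac1\varepsilon\cdot\frac{\log K}{\log\log K}\Big),\qquad |\mathcal G|\le K^{O\left(\left(1+\frac{w}{\log\log K}\right)\log\frac1\varepsilon\right)}.$$
*Moreover, there is $\eta>0$, with $1/\eta$ obeying the second bound, such that any distribution whose frequencies are within $\eta$ of those of $p$ on $\mathcal G$ is within $\varepsilon$ of $p$ on every itemset.*

The last statement applies to an empirical distribution. A dataset that fits the model closely on $\mathcal G$ fits it on all itemsets, however the dataset was produced.

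**Theorem 2.** *Let $K$ be large, $12\le w\le K^{1/5}$, and $2^{-K^{1/5}}\le\varepsilon\le1/8$.*

1. *For some model of width at most $w$, every $\varepsilon$-sufficient family contains an itemset of length $\Omega(w\log(1/\varepsilon)\log K/\log\log K)$.*
2. *For some model of width at most $w$, every downward closed $\varepsilon$-sufficient family has size $K^{\Omega((1+w/\log\log K)\log(1/\varepsilon))}$.*

To define the family in Theorem 1 we first balance the tree. By a theorem of Bodlaender [2], there is a rooted binary junction tree of height $O(\log K)$ and width at most $3w$ such that every clique of $\mathcal T$ lies in one of its cliques. Put
$$b=\lceil\tfrac13\log\log K\rceil,\qquad B=2^b.$$
By inserting copies of cliques, we obtain a complete binary junction tree $\mathcal S$ in which every item occurs in a leaf and whose height $n=\Theta(\log K)$ is a multiple of $b$. Put
$$h=n/b,\qquad M=2^{n+wh}.$$
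Then $h=\Theta(\log K/\log\log K)$ and $B^2=O(h)$.

The *state* $\sigma_v$ of a node $v$ is the restriction of $x$ to its clique. The factorization of a model gives the Markov property that we use throughout. Fix pairwise incomparable nodes, and condition on all states except those of their proper descendants. Then their subtrees are independent, and the law of each subtree depends only on the state of its root.

An *$\ell$-frame* is a set of at most $\ell h$ nodes that lies in a subtree of $\mathcal S$ containing the root and having at most $\ell n$ nodes. Let $\mathcal G_\ell$ consist of all itemsets contained in the union of the cliques of some $\ell$-frame. There are at most $4^{\ell n}$ such subtrees, and hence at most $8^{\ell n}$ frames. Thus
$$\max_{X\in\mathcal G_\ell}|X|\le3w\ell h,\qquad|\mathcal G_\ell|\le M^{3\ell}.\tag{1}$$
The family in Theorem 1 is $\mathcal G_\ell$ with $\ell=O(\log(1/\varepsilon))$.

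Call a function *$\ell$-simple* if it equals $\sum_{X\in\mathcal G_\ell}c_X\chi_X$ with $\sum|c_X|\le M^\ell$. We use three immediate facts.

- A function of the states in an $\ell$-frame that is bounded by 1 in absolute value is $5\ell$-simple.
- A product of two $\ell$-simple functions is $2\ell$-simple.
- A linear combination of $\ell$-simple functions whose absolute coefficients sum to at most $M^\ell$ is $2\ell$-simple.

## 4 Approximating Queries in Mean Square

Fix a model $p$ and a query $Q$, and write $f=\chi_Q$. For a node $v$, let $f_v$ be the product of the items of $Q$ that occur in the leaves of its subtree. Define
$$a_v=\mathbb E[f_v\mid\sigma_v],\qquad u_v=1-a_v.$$
At a leaf we take $a_v=f_v$ for every state. Other conditional expectations are given arbitrary values in $[0,1]$ on events of probability zero.

### 4.1 Definition of the Expansion

In this section we work with the *coarse tree*, formed by the nodes whose depth is a multiple of $b$. It has height $h$, and each internal node has $B$ children. For such a node $v$ and its children $c$, put
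$$\pi=\prod_c a_c,\qquad\pi_c=\prod_{d\ne c}a_d,\qquad\bar\pi_c=\mathbb E[\pi_c\mid\sigma_v,\sigma_c].$$
Expanding $f_v=\prod_c(a_c+(f_c-a_c))$ over sets $S$ of children gives
$$\begin{aligned}f_v-a_v={}&(\pi-a_v)+\sum_c\bar\pi_c(f_c-a_c)+\sum_c(\pi_c-\bar\pi_c)(f_c-a_c)\\&+\sum_{|S|\ge2}\ \prod_{c\notin S}a_c\prod_{c\in S}(f_c-a_c).\end{aligned}\tag{2}$$

We apply Eq. 2 recursively, noting that $f_c-a_c=0$ at a leaf. The result is $f_v-a_v=\sum_Tf_T$, a sum over *patterns at $v$*. A pattern is a subtree $T$ rooted at $v$ and consisting of internal nodes, in which some of the nodes with exactly one child in $T$ are *marked*. The term $f_T$ has one factor for each node $y$ of $T$, with $\pi,\pi_c,\bar\pi_c$ taken at $y$.

| Children of $y$ in $T$ | Factor |
|---|---|
| none ($y$ is an *end*) | $\pi-a_y$ |
| one child $c$, with $y$ unmarked | $\bar\pi_c$ |
| one child $c$, with $y$ marked | $\pi_c-\bar\pi_c$ |
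| a set $S$ with at least two members | $\prod_{c\notin S}a_c$ |

An unmarked factor $\bar\pi_c$ reads only two states, although it descends $b$ levels of $\mathcal S$. This is where the factor $\log\log K$ is saved.

**Lemma 1.** *Given $\sigma_v$, the terms $f_T$ for the patterns at $v$ have mean zero and are pairwise orthogonal.*

### 4.2 Truncating the Expansion

Let $\lambda(T)$ be the number of ends of $T$, and $\mu(T)$ the number of marks. The key inequality says that both numbers have exponential tails, at rates that do not depend on the height of the tree or on the number of states.

**Proposition 1.** *Let $\rho=17/16$ and $\tau=1+1/(32B)$. For every node $v$ of the coarse tree,*
$$a_v^2+\sum_{T\text{ at }v}\rho^{\lambda(T)}\tau^{\mu(T)}\,\mathbb E[f_T^2\mid\sigma_v]\ \le\ \frac{1+\sqrt{a_v}}2 .$$

Discarding the patterns with many ends or many marks gives the following result.

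**Theorem 3.** *For every model on $\mathcal T$, every query $Q$ and every integer $L\ge1$, there is an $O(L)$-simple function $g$ such that $\mathbb E(g-\chi_Q)^2\le2^{-L}$ and $|g|\le2^{O(Ln)}$ everywhere.*

## 5 Frequency Bounds from the Approximation

Theorem 3 concerns only $p$. To control the competing distributions we need inequalities that hold for every transaction, including those of probability zero.

**Theorem 4.** *For every model on $\mathcal T$, every $Q$ and every $0<\varepsilon\le1/\log K$, there are $O(\log(1/\varepsilon))$-simple functions $P^-,P^+$ such that*
$$P^-\le\chi_Q\le P^+\ \text{ on }\{0,1\}^A,\qquad\mathbb E(P^+-P^-)=O(\varepsilon).$$

The standard conversion [1, 18] would give $\log(K/\varepsilon)$ in place of $\log(1/\varepsilon)$, because a transaction may miss up to $K$ items of the query. We avoid this loss by cutting each branch of the tree once a missing item has become almost certain.

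We return to the binary tree $\mathcal S$, and write $y'$ for the sibling of $y$. With products over the non-root nodes $y$ on the path from the root to $v$, including $v$, define
$$W_v=\prod_y\frac{1+f_{y'}}2,\qquad\omega_v=\prod_y\frac{1+a_{y'}}2.$$
The *context* of $v$ consists of the states of the nodes on this path and of their siblings. These nodes form a $3b$-frame, and $\omega_v$ is the expectation of $W_v$ given the context.

A *cut* is a set of nodes meeting each root-to-leaf path exactly once. Iterating the identity
$$1-\alpha\beta=(1-\alpha)\frac{1+\beta}2+(1-\beta)\frac{1+\alpha}2\tag{3}$$
shows that every cut $\mathcal C$ satisfies
$$1-f=\sum_{v\in\mathcal C}(1-f_v)W_v.\tag{4}$$
Put $m=n+1$ and
$$N_v=\sum_{\text{leaves }j\text{ in the subtree of }v}u_j\,\omega_j/\omega_v,\qquad Z=\sum_{v\in\mathcal S}u_v\omega_v .$$

**Lemma 2.** *We have $\mathbb E[N_v\mid\sigma_v]=u_v$ and $\mathbb E[N_v^2\mid\sigma_v]\le8mu_v$. Also $\mathbb EZ\le m$ and $\mathbb E\,e^{Z/(4m^2)}\le2$.*

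Set $\gamma=(\varepsilon/m)^2$, $L=\lceil8\log(1/\gamma)\rceil$ and $\delta=2^{-L}$. A non-root node $v$ *stops* if $\omega_v\le\gamma$ and $u_{v'}\ge1/n$. For a leaf $j$, let $v(j)$ be the first stopping node on the path to $j$, or $j$ itself if there is none. These nodes form a cut $\mathcal C$, which depends on the transaction. The context of $v$ determines whether $v\in\mathcal C$.

For the lower bound, let $s$ count the nodes of $\mathcal C$ that either stop or are leaves with $f_v=0$. With $g$ from Theorem 3, set
$$P^-=2g-g^2(1+s/\varepsilon)-\varepsilon.\tag{5}$$

For the upper bound, fix a leaf $j$ and a value of its context. This determines $v(j)$, and expanding the product writes $W_{v(j)}$ as an average of functions $\chi_X$. Apply Theorem 3 to each of them under the conditional model, and average the results. On contexts of probability zero use the zero function. This defines $\widetilde W_j$ with
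$$\mathbb E[(\widetilde W_j-W_{v(j)})^2\mid\text{context of }j]\le\delta.$$
Set
$$P^+=\Big(1-\sum_{\text{leaves }j}c_j\widetilde W_j\Big)^2,\qquad c_j=u_j\,\omega_j/\omega_{v(j)}.\tag{6}$$

## 6 Models That Require Long Itemsets

The hard model describes a single lineage that descends a tree along a random path. At each stage it has a small chance of bursting into many lineages, each of which behaves like the original. Few observations cannot separate the original lineage from the descendants of a burst.

Fix $r\ge1$, let $\beta=1/(2r)$, and let $N$ be the power of two in $[8r^2,16r^2)$. We define systems $\Gamma_0,\dots,\Gamma_r$ of variables with values in $\{0,1,2\}$. A system is either *dead*, with all variables equal to 0, or *live*.

A live $\Gamma_0$ is one variable, uniform on $\{1,2\}$. The system $\Gamma_i$ is a complete binary tree of variables with $N$ leaves, and a copy of $\Gamma_{i-1}$ is attached to each leaf. A live $\Gamma_i$ is generated as follows.

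1. The root is 2 with probability $\beta$, and 1 otherwise.
2. A node with value 0 or 2 passes its value to both children. A node with value 1 passes 1 to a uniformly random child and 0 to the other.
3. The copies at nonzero leaves are independent and live. The other copies are dead.

Let $F_i$ be the indicator that no variable of $\Gamma_i$ equals 2.

**Lemma 3.** *For a live $\Gamma_i$ there is a function $\psi_i$ with values in $[-1,1]$ that is orthogonal to every function of at most $i$ variables and satisfies $\mathbb E[\psi_iF_i]=(1-\beta)^i/2$.*

To gain the factor $w$, we encode each variable by items so that $\Omega(w)$ of them must be read to learn anything about it. The event $F_r=1$ must still be detected by an itemset. The next lemma, a form of the Linial–Nisan example, supplies the items for this.

**Lemma 4.** *Let $D\ge1$ be an integer and $0<\zeta\le1/4$. There are distributions $\nu_0,\nu_1$ on a common set of $D+2$ points in $[0,1]$, and an integer $R=O(D^2/\zeta)$, with the following property. Draw $\theta$ from $\nu_i$, and let $R$ marker items be independently 0 with probability $\theta$. Any $D$ markers have the same joint law for $i=0$ and $i=1$. The probability that all markers equal 1 is at least $1-\zeta$ for $i=0$, and at most $1/16$ for $i=1$.*

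## 7 Hidden Items and General Boolean Queries

Hiding some of the items gives mixtures, hidden Markov models and latent trees. Short itemsets then no longer suffice. With $\zeta=1/16$ and $D$ of order $\sqrt K$, Lemma 4 gives a model of width $O(\log K)$ for which every downward closed $1/2$-sufficient family of visible itemsets has size $2^{\Omega(\sqrt K)}$. Small families still exist if we give up downward closure.

**Theorem 5.** *Let $p$ be any marginal of a model of width $w$ on $K$ items, and let $0<\varepsilon\le1/2$. There is an $\varepsilon$-sufficient family $\mathcal G$ of visible itemsets with*
$$|\mathcal G|\le K^{O((1+w/\log\log K)\log(K/\varepsilon))}.$$
*For every query, an interval of length at most $\varepsilon$ containing $fr(Q;\mathcal G)$ can be computed from the stored frequencies by solving one linear system of size polynomial in $K$ and $|\mathcal G|$.*

For fully observed models, short itemsets also determine much more general queries.

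**Theorem 6.** *Let $p$ be a model of width $w$, let $0<\varepsilon\le1/2$, and let $C$ be a circuit of size $S$ and depth $d\ge1$ with NOT gates and unbounded fan-in AND and OR gates. There is $k=(w\log K+\log(S/\varepsilon))^{O(d^2)}$ such that every distribution $q$ agreeing with $p$ on all itemsets of length at most $k$ satisfies $|q(C=1)-p(C=1)|\le\varepsilon$.*

## 8 Related Work

Frequency intervals for decomposable families have been studied as a computational problem. Dobra and Fienberg [10] give formulas for the cells of a contingency table, Tatti and Heikinheimo [21] give linear programs for itemsets, and Padmanabhan and Natarajan [17] treat sums of items on trees. These works compute the interval for a given family, whereas we ask for a family that makes it short. Itemset sketches [14] estimate all frequencies from a small sample, but those estimates are not implied by a list of frequencies of the original data.

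For arbitrary distributions our question is approximate inclusion-exclusion, studied by Linial and Nisan [15] and by Kahn, Linial and Samorodnitsky [12]. For product distributions it was answered by Even et al. [11]. Under the uniform distribution, Bazzi [1] and Braverman [5] extended the answer to DNF formulas and to constant-depth circuits. Bogdanov et al. [3] study it for sources with simple samplers.

The closest work on graphical models is by Chandrasekaran et al. [8], who obtain low-degree mean-square approximations for circuits under conditions such as strong spatial mixing. They transfer results from the uniform distribution through samplers that can be inverted locally, and our proof of Theorem 6 follows this idea. We know of no earlier bound of order $o(\sqrt K)$ on the required length that holds for all decomposable models of bounded width.

Several other ingredients have precedents. Theorem 3 is analogous to the Fourier concentration of read-once DNF formulas [13]. The weights $\omega_v$ resemble those in Lyons's analysis of percolation on trees [16]. The interpolation at squares in Lemma 4 is in the spirit of Špalek's dual polynomial [19], and the use of such distributions for secret sharing comes from [4]. The recursion in Lemma 3 is related to the composition of dual polynomials [6]. Theorem 5 combines Theorem 3 with the greedy selection argument of DeVore, Petrova and Wojtaszczyk [9] and the polynomials of [1, 18].

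## 9 Conclusions and Future Work

We determined the worst-case length and number of the itemsets in a downward closed family that forces all frequencies of a decomposable model. The family depends only on the junction tree, and the guarantee tolerates a small misfit between the model and the data.

Our upper and lower bounds match only for $\varepsilon\le1/\log K$. For constant $w\ge12$ and small constant $\varepsilon$, they place the length between orders $\log K/\log\log K$ and $\log K$, and bound the size by $K^{O(\log\log K)}$. We do not know whether polynomial size suffices in that case. We do not claim that Theorems 5 and 6 are optimal. Finally, our constants are large, and a practical version of the construction remains to be found.

## A Appendix

### Proof of Lemma 1

We use induction from the leaves. Condition on $\sigma_v$ and on the states of the children. Terms belonging to different children are then independent and have mean zero, and distinct terms of one child are orthogonal.

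It follows that $f_T$ has mean zero whenever $T$ contains a child of $v$. The remaining term $\pi-a_v$ has mean zero because $\mathbb E[\pi\mid\sigma_v]=a_v$.

It also follows that $f_T$ and $f_{T'}$ are orthogonal unless they use the same children, with the same patterns at them. For $T\ne T'$ this leaves one case: there is a single child $c$, with pattern $T_c$, and $v$ is marked in exactly one of $T,T'$. The inner product is then
$$\mathbb E\big[\bar\pi_c(\pi_c-\bar\pi_c)\,\mathbb E[f_{T_c}^2\mid\sigma_c]\ \big|\ \sigma_v\big],$$
which is zero by the definition of $\bar\pi_c$. ∎

### Proof of Proposition 1

Write the left side as $a_v^2+V_v$, and put $\varphi(y)=(1+\sqrt y)/2$. At a leaf $V_v=0$, so the claim holds. Let $v$ be internal and assume the claim for its children. All expectations and variances below are conditional on $\sigma_v$.

Sorting the patterns by their factor at $v$ gives
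$$V_v=\rho\operatorname{Var}\pi+\sum_c\mathbb E\big[(\bar\pi_c^2+\tau(\pi_c-\bar\pi_c)^2)V_c\big]+\sum_{|S|\ge2}\mathbb E\prod_{c\notin S}a_c^2\prod_{c\in S}V_c .$$
Since $V_c$ depends only on $\sigma_c$, we have $\mathbb E[(\bar\pi_c^2+(\pi_c-\bar\pi_c)^2)V_c]=\mathbb E[\pi_c^2V_c]$. Together with $a_v^2+\operatorname{Var}\pi=\mathbb E\pi^2$, this yields
$$a_v^2+V_v=\mathbb E\prod_c(a_c^2+V_c)+\frac{\operatorname{Var}\pi}{16}+\frac1{32B}\sum_c\mathbb E[(\pi_c-\bar\pi_c)^2V_c].\tag{7}$$

For $y,z\in[0,1]$,
$$\varphi(yz)-\varphi(y)\varphi(z)=\tfrac14(1-\sqrt y)(1-\sqrt z)\ge\tfrac1{16}(1-y)(1-z).$$
Hence, for each child $c$,
$$\prod_d(a_d^2+V_d)\le\varphi(a_c)\varphi(\pi_c)\le\varphi(\pi)-\tfrac1{16}u_c(1-\pi_c).$$
Averaging over $c$ bounds the first term of Eq. 7 by
$$\mathbb E\varphi(\pi)-\frac1{16B}\sum_c\mathbb E[u_c(1-\pi_c)].$$

Next, $V_c\le1-a_c^2\le2u_c$, and
$$\operatorname{Var}(\pi_c\mid\sigma_v,\sigma_c)\le\mathbb E[(1-\pi_c)^2\mid\sigma_v,\sigma_c]\le\mathbb E[1-\pi_c\mid\sigma_v,\sigma_c].$$
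So the last term of Eq. 7 is at most $\frac1{16B}\sum_c\mathbb E[u_c(1-\pi_c)]$. We conclude that
$$a_v^2+V_v\le\mathbb E\varphi(\pi)+\tfrac1{16}\operatorname{Var}\pi\le\varphi(a_v).$$
The last step is Jensen's inequality for $\varphi(y)+y^2/16$, which is concave on $[0,1]$. ∎

### Proof of Theorem 3

Let $g$ be $a_{\mathrm{root}}$ plus the sum of $f_T$ over the patterns at the root with $\lambda(T)\le17L$ and $\mu(T)\le33BL$. Every discarded pattern has $\rho^{\lambda}\tau^{\mu}\ge2^L$. Lemma 1 and Proposition 1 therefore give $\mathbb E(g-f)^2\le2^{-L}$.

A retained pattern has at most $\lambda h$ nodes, and fewer than $\lambda$ of them branch. The term $f_T$ reads the states of the nodes of $T$, and those of the children of its ends, branching nodes and marked nodes. This makes at most $\lambda h+B(2\lambda+\mu)=O(Lh)$ nodes. They lie in a rooted subtree of $\mathcal S$ with at most $\lambda(n+1)+2B(2\lambda+\mu)=O(Ln)$ nodes, so they form an $O(L)$-frame.

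Finally, $|f_T|\le1$. A pattern is determined by its ends and marks, so only $2^{O(Ln)}$ patterns are retained. Hence $g$ is $O(L)$-simple and $|g|\le2^{O(Ln)}$. ∎

### Proof of Lemma 2

Let $Z_{v,i}$ be the sum of $u_y\omega_y/\omega_v$ over the descendants $y$ at distance $i$ from $v$. If $v$ has children $1,2$, then
$$Z_{v,i}=t_1Z_{1,i-1}+t_2Z_{2,i-1},\qquad t_c=(1+a_{c'})/2\le1.$$
By Eq. 3, $t_1u_1+t_2u_2=1-a_1a_2$, which has mean $u_v$ given $\sigma_v$. Induction gives $\mathbb E[Z_{v,i}\mid\sigma_v]=u_v$. This proves both claims about first moments.

Put $\theta_0=1/(4m)$ and $\kappa=1+2\theta_0$, so that $\kappa^m\le2$. We claim that
$$\mathbb E[e^{\theta Z_{v,i}}\mid\sigma_v]\le1+\theta\kappa^{i+1}u_v\qquad(0\le\theta\le\theta_0).$$
For $i=0$ this follows from $e^y\le1+y+y^2$ on $[0,1]$. For $i>0$, condition on the states of the children and put $y_c=\theta\kappa^it_cu_c\le2\theta_0$. Independence and induction give the bound $(1+y_1)(1+y_2)\le1+\kappa(y_1+y_2)$. Taking its mean proves the claim.

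Take $\theta=\theta_0$. The inequality $e^y\ge1+y+y^2/2$ gives $\mathbb E[N_v^2\mid\sigma_v]\le2u_v/\theta_0=8mu_v$. Since $Z/m$ is the average of the $m$ variables $Z_{\mathrm{root},i}$, convexity gives $\mathbb Ee^{\theta_0Z/m}\le2$. ∎

### Proof of Theorem 4

*Simplicity.* Since $\varepsilon\le1/\log K$, both $L$ and $b$ are $O(\log(1/\varepsilon))$. There are at most $2M$ nodes, and each context has $M^{O(b)}$ values. The summands of $s$ and the coefficients $c_j$ are functions of one context with values in $[0,1]$. Each $\widetilde W_j$ is a sum, over the values of a context, of an indicator times an $O(L)$-simple function. Hence $P^-$ and $P^+$ are $O(\log(1/\varepsilon))$-simple.

*Pointwise inequalities.* For $y>0$ we have $2g-g^2y\le1/y$. Thus $P^-\le1$ always. If $f=0$, then $s\ge1$, and so $P^-\le0$. Clearly $P^+\ge0$. If $f=1$, then every $c_j$ is zero, and so $P^+=1$.

*The cut.* Let $y$ be a node with no stopping proper ancestor. Consider the last node on the path to $y$ with $\omega>\gamma$. Every later node other than $y$ contributes a factor of at least $1-1/(2n)$ to $\omega_y$, and $y$ contributes at least $1/2$. Hence $\omega_y\ge\gamma/4$.

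This applies to the nodes of $\mathcal C$ and their siblings. A stopping node $v\in\mathcal C$ satisfies $1\le nu_{v'}\le(4n/\gamma)u_{v'}\omega_{v'}$. A leaf $v\in\mathcal C$ with $f_v=0$ satisfies $1\le(4/\gamma)u_v\omega_v$. Therefore
$$s\le\frac{4m}\gamma Z,\qquad\sum_jc_j\le\frac4\gamma N_{\mathrm{root}}\le\frac4\gamma Z.\tag{8}$$

*A weighted estimate.* Suppose that $0\le Y\le R$ and $\mathbb EY\le\delta'$, where $\delta\le\delta'\le R\le2^{O(Ln)}$. With $z=Z/(4m^2)$,
$$zY\le Y\ln(R/\delta')+R\max\{0,\,z-\ln(R/\delta')\}\le Y\ln(R/\delta')+\delta'e^z.$$
By Lemma 2,
$$\mathbb E[ZY]=O(m^3L\delta').\tag{9}$$
Below we use $\delta\le\gamma^8$, $m^2\gamma=\varepsilon^2$ and $L\gamma=O(1)$.

*The error of $P^-$.* Given the context of a stopping node $v$, the probability that $f=1$ is at most $\prod_ya_{y'}\le\omega_v^2\le\gamma^2$. The other nodes counted by $s$ force $f=0$. By Eq. 8,
$$\mathbb E[fs]\le\gamma^2\,\mathbb Es\le4m^2\gamma=4\varepsilon^2.$$
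Put $\Delta=g-f$. Eqs. 8 and 9 give $\mathbb E[\Delta^2s]=O(m^4L\delta/\gamma)=O(\varepsilon^2)$. Since $f-2g+g^2=\Delta^2-2\Delta(1-f)$ and $g^2\le2f+2\Delta^2$,
$$\mathbb E(f-P^-)\le\delta+2\sqrt\delta+\frac{2\mathbb E[fs]+2\mathbb E[\Delta^2s]}\varepsilon+\varepsilon=O(\varepsilon).$$

*The error of $P^+$.* Put
$$H=\sum_jc_jW_{v(j)}=\sum_{v\in\mathcal C}N_vW_v,\qquad\widetilde H=\sum_jc_j\widetilde W_j.$$
Let $I_v$ indicate that $v\in\mathcal C$, and let $D_v=N_v-(1-f_v)$. By Eq. 4,
$$H-(1-f)=\sum_vI_vD_vW_v.$$
Here $D_v=0$ if $v$ is a leaf or if $f_v=1$. By Lemma 2, $\mathbb E[D_v\mid\sigma_v]=0$ and $\mathbb E[D_v^2\mid\sigma_v]\le9mu_v$.

We show that the summands are orthogonal. For distinct comparable nodes $v,y$ we have $I_vI_y=0$. For incomparable $v,y$, let $t$ be the child of their lowest common ancestor whose subtree contains $v$. Condition on all states except those strictly below $v$. In the product of the two summands, everything is then fixed except $D_v$ and the factor $(1+f_t)/2$ of $W_y$. That factor equals $1/2$ whenever $D_v\ne0$. So the product is a fixed multiple of $D_v$ and has mean zero.

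Given the context of $v$, the variables $D_v$ and $W_v$ are independent. By Bernoulli's inequality, the conditional mean of $W_v^2$ is $\prod_y(1-3u_{y'}/4)\le\omega_v^{3/2}$. Only stopping nodes contribute, so
$$\mathbb E(H-1+f)^2\le9m\sqrt\gamma\sum_v\mathbb E[I_vu_v\omega_v]\le9\varepsilon,$$
because the last sum equals $\mathbb E(1-f)$ by Eq. 4.

Let $Y=\sum_jc_j(\widetilde W_j-W_{v(j)})^2$. Since $c_j$ is determined by the context of $j$, Eq. 8 gives $\mathbb EY\le4\delta/\gamma$. Also $Y\le2^{O(Ln)}$. The Cauchy–Schwarz inequality and Eqs. 8 and 9 give
$$\mathbb E(\widetilde H-H)^2\le\frac4\gamma\mathbb E[ZY]=O(m^3L\delta/\gamma^2)=O(\varepsilon).$$
Finally, $\widetilde H=0$ when $f=1$, so $P^+-f=(\widetilde H-1+f)^2$. Hence $\mathbb E(P^+-f)=O(\varepsilon)$. ∎

### Proof of Theorem 1

Apply Theorem 4 with a small constant multiple of $\varepsilon$. There is $\ell=O(\log(1/\varepsilon))$ such that every model and query have $\ell$-simple bounds with $\mathbb E_p(P^+-P^-)\le\varepsilon/2$. Take $\mathcal G=\mathcal G_\ell$. Eq. 1 gives the stated length and size.

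If $q$ agrees with $p$ on $\mathcal G$, then $fr_q(Q)$ lies in $[\mathbb E_pP^-,\mathbb E_pP^+]$, which proves sufficiency. If it agrees to within $\eta=\varepsilon M^{-\ell}/2$, then the expectations of $P^\pm$ change by at most $\varepsilon/2$, and so $|fr_q(Q)-fr_p(Q)|\le\varepsilon$. ∎

### Proof of Lemma 3

Let $\psi_0$ be $1$ on the value 1 and $-1$ on the value 2.

Let $\Sigma(y)=\sum_J\alpha_J\prod_{c\in J}y_c$ be the multilinear polynomial that equals $\operatorname{sign}(y_1+\dots+y_N)$ on $\{-1,1\}^N$, with $\operatorname{sign}0=0$. It is bounded by 1 in absolute value on $[-1,1]^N$, and $\alpha_\emptyset=0$. Its singleton coefficients all equal
$$\alpha=\frac1N\mathbb E|y_1+\dots+y_N|\ge\frac1{\sqrt{2N}},$$
by Khintchine's inequality. Since $N\ge2/\beta^2$, the number $\kappa=(1-\beta)/(\beta N\alpha)$ is at most 1.

For $i\ge1$, let $\psi^{(c)}$ be $\psi_{i-1}$ evaluated on copy $c$. If the root is 1, set $\psi_i=\psi^{(c)}$ for the unique live copy $c$. If the root is 2, set $\psi_i=-\kappa\,\Sigma(\psi^{(1)},\dots,\psi^{(N)})$. In the second case $F_i=0$, so
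$$\mathbb E[\psi_iF_i]=(1-\beta)\,\mathbb E[\psi_{i-1}F_{i-1}].$$

Let $\phi$ read at most $i$ variables. Split $\mathbb E[\psi_i\phi]$ according to the values in the top binary tree, and expand $\Sigma$. Given these values, the copies are independent. By induction, a term containing $\psi^{(c)}$ vanishes unless $\phi$ reads at least $i$ variables of copy $c$. So all terms vanish unless $\phi$ reads only one copy $c$. In that case two terms remain, and their sum is
$$\Big(\frac{1-\beta}N-\beta\kappa\alpha\Big)\mathbb E[\psi_{i-1}\phi]=0.\qquad∎$$

### Proof of Lemma 4

Let $y_i=(i/D)^2$ for $1\le i\le D$, and let $\Lambda_i$ be the Lagrange basis polynomials for these points. Put $\theta_0=\zeta/(4D^2)$. Since $0<\theta_0<y_1$,
$$|\Lambda_i(\theta_0)|\le|\Lambda_i(0)|=\frac{2(D!)^2}{(D-i)!\,(D+i)!}\le2.$$
Hence the numbers $c_i=\theta_0\Lambda_i(\theta_0)/y_i$ satisfy $\sum|c_i|\le\zeta$. For a polynomial $P$ of degree at most $D$, interpolating $(P(y)-P(0))/y$ gives
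$$P(\theta_0)-\Big(1-\sum_ic_i\Big)P(0)-\sum_ic_iP(y_i)=0.$$

The left side defines a signed measure of total mass zero. Let $\nu_1$ and $\nu_0$ be its positive and negative parts, divided by their common mass, which is at least 1. They have the same moments up to order $D$, so any $D$ markers have the same law under both. Moreover, $\nu_0(\{0\})\ge1-\zeta$, and $\nu_1$ is supported on $[\theta_0,1]$. Take $R=\lceil3/\theta_0\rceil$, so that $(1-\theta_0)^R\le e^{-3}<1/16$. ∎

### Proof of Theorem 2

Take $r=\lfloor\log K/(30\log\log K)\rfloor$. For large $K$, the system $\Gamma_r$ has $V\le(3N)^r\le K^{1/10}$ variables. By Lemma 3, $\mathbb E[\psi_rF_r]\ge1/4$.

*Encoding.* Let $k=2^d\ge4$ be the largest power of two with $3k\le w$, and put $D=k/2-1$. To *share* a variable with at most $k$ values, identify its value with a vector $y\in\mathbb F_2^d$. Draw $k$ items $(x_i)_{i\in\mathbb F_2^d}$ uniformly, subject to $\sum_ix_i\,i=y$. These items determine $y$. Any $D$ of them are uniform and independent of $y$, because the remaining indices number more than $k/2$ and therefore span $\mathbb F_2^d$.

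Apply Lemma 4 with $\zeta=1/(16V)$. For each variable of a live $\Gamma_r$, draw $\theta$ from $\nu_1$ if the variable equals 2, and from $\nu_0$ otherwise. Replace the variable by a *group* of items: its $k$ shares, $k$ shares of $\theta$, and $R$ markers. Given the variables, the groups are independent. The law of any $D$ items of one group does not depend on the value of its variable.

The items form a model of width at most $3k\le w$. Its cliques are of four kinds: the shares of a node and its two children; the shares of a leaf and the root attached to it; the shares of a variable and its $\theta$; and the shares of $\theta$ with one marker.

Let $Q_0$ be the set of all markers. Given the variables, the mean of $\chi_{Q_0}$ is within $1/16$ of $F_r$. Thus $\mathbb E[\psi_r\chi_{Q_0}]\ge1/8$.

*Part 1.* Let $p$ consist of $t=\lfloor\log_8(1/\varepsilon)\rfloor$ independent copies of this model. It has $tV(2k+R)=O(K^{4/5})$ items, and we pad it to $K$ items with constant ones. Let $\psi$ be the product of the $t$ functions $\psi_r$, and let $Q$ contain all markers. Then $\mathbb E[\psi\chi_Q]\ge8^{-t}\ge\varepsilon$.

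Let $|X|<(D+1)(r+1)t$. In some copy, at most $r$ groups contain more than $D$ items of $X$. Given all the variables, the mean of $\chi_X$ therefore depends on at most $r$ variables of that copy. By Lemma 3, $\mathbb E[\psi\chi_X]=0$.

The function $\psi$ is determined by the items, is bounded by 1 in absolute value, and has mean zero. So $(1+\psi)p$ and $(1-\psi)p$ are distributions. They agree with $p$ on all such $X$, and their frequencies of $Q$ differ by at least $2\varepsilon$. An $\varepsilon$-sufficient family must therefore contain an itemset of length at least $(D+1)(r+1)t$, which has the stated order.

*Part 2.* For the same model, a downward closed sufficient family contains all subsets of this itemset. It thus has size $K^{\Omega(w\log(1/\varepsilon)/\log\log K)}$.

Now take the uniform distribution $p$, and let $j=\lfloor\log(1/\varepsilon)\rfloor$. Suppose that a downward closed family omits some $X$ with $|X|=j$. Then it contains no superset of $X$. The distributions $(1\pm\prod_{a\in X}(2x_a-1))\,p$ agree with $p$ on the family, and their frequencies of $X$ differ by $2^{1-j}>\varepsilon$. So a sufficient family has at least $\binom Kj=K^{\Omega(\log(1/\varepsilon))}$ members. The larger of the two bounds proves the claim. ∎

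### Proof of Theorem 5

Put $\delta=\varepsilon/(2K^3)$. Apply Theorem 3 to the full model with $L=\lceil2\log(1/\delta)\rceil$, and take conditional expectations given the visible items. This gives a subspace of $L^2(p)$ of dimension at most $d=M^{O(L)}$ that is within distance $\delta$ of every visible $\chi_Q$.

Start with $\mathcal B=\{\emptyset\}$. While some $\chi_Q$ has squared distance more than $2\delta$ from the span of $\{\chi_X:X\in\mathcal B\}$, add $Q$ to $\mathcal B$.

Suppose that $2d$ itemsets are added. Their Gram determinant then exceeds $(2\delta)^{2d}$. On the other hand, the $d$ largest eigenvalues of the Gram matrix sum to at most $2d$. The other $d$ sum to at most $2d\delta^2$, because of the approximating subspace. By the inequality of arithmetic and geometric means, the determinant is at most $2^d(2\delta^2)^d=(2\delta)^{2d}$, a contradiction. Hence $|\mathcal B|\le2d$.

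Let $\mathcal G$ consist of the sets $X\cup Y\cup J$, where $X,Y\in\mathcal B$ and $J$ has at most three visible items. It has the stated size. For $Q=\{q_1,\dots,q_k\}$, put $z_i=1-x_{q_i}$. For any $g_i$ in the span of $\{\chi_X:X\in\mathcal B\}$, the polynomial $F=1-\sum_iz_ig_i$ satisfies
$$F^2\Big(1-\sum_iz_i\Big)\le\chi_Q\le F^2$$
on every transaction. Both bounds are linear combinations of the $\chi_X$ with $X\in\mathcal G$.

We have $\chi_Q=1-\sum_iz_i\chi_{\{q_1,\dots,q_{i-1}\}}$. Taking $g_i$ to be the projection of $\chi_{\{q_1,\dots,q_{i-1}\}}$ gives
$$\mathbb E\Big[F^2\sum_iz_i\Big]\le k\,\mathbb E(F-\chi_Q)^2\le2k^3\delta\le\varepsilon.$$
The left side is the gap between the two bounds. It is a nonnegative convex quadratic in the coefficients of the $g_i$, and it is determined by the frequencies of $\mathcal G$. A minimizer is therefore found by solving a linear system. ∎

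### Proof of Theorem 6

We use Braverman's theorem [5]: if bits are uniform and $(\log(S'/\varepsilon))^{O(d'^2)}$-wise independent, then a circuit of size $S'$ and depth $d'$ accepts them with probability within $\varepsilon$ of its acceptance probability on independent bits.

Generate $p$ from the root of $\mathcal S$ downwards, using independent uniform seeds $U_v\in[0,1)$. Given the state of the parent, partition $[0,1)$ into intervals whose lengths are the conditional probabilities of the states of $v$, and let $U_v$ select the state. At the root use the unconditional probabilities.

Conversely, given $x$, draw the seeds independently and uniformly from the intervals selected by $x$. Each interval depends on at most $6w$ items. Suppose that $q$ agrees with $p$ on itemsets of length at most $6wk'$, where $k'\ge1$. Then it has the same marginals on such sets, by inclusion-exclusion. The seeds drawn from $x\sim q$ are therefore well defined, uniform and $k'$-wise independent, and they reproduce $x$.

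There are $K^{O(w)}$ interval endpoints in total. Rounding the seeds down to $t=O(w\log K+\log(1/\varepsilon))$ bits thus changes the generated transaction with probability at most $\varepsilon/3$, under either distribution.

After rounding, each item is an OR over the $K^{O(w)}$ state sequences on one path from the root. Each sequence is an AND of at most $n+1$ conditions, and each condition reads $t$ bits. Composing with $C$ gives a circuit of depth $d+O(1)$ and size $S+(K^w/\varepsilon)^{O(1)}$ in the seed bits. Braverman's theorem with error $\varepsilon/3$ completes the proof. ∎
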